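# Fairness for Drivers with Discounted Exclusive Requests: Limits of FEF1 and FEQ1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fairness notions FEF1 and FEQ1 let a driver's profit from requests that a colleague cannot serve offset, at full value, her losses on the requests that they share. We count this profit at a rate $\lambda\le 1$ and ask how many requests must then be removed in the worst case. For $n$ drivers with additive profits, the answer for envy is $\Theta(1+\frac{1-\lambda}{\lambda}\log n)$ whenever $\lambda\ge n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$. The lower bound also holds for equitability. For submodular profits and every $\lambda<1$, envy can require $n^{1/2-o(1)}$ removals, and equitability can require removing a constant fraction of all requests, already with four drivers.

## 1 Introduction

Consider a fleet in which not every vehicle can serve every request. Aleksandrov [1] proposed two fairness notions for the drivers of such a fleet: feasible envy-freeness up to one request (FEF1) and feasible equitability up to one request (FEQ1). He proved that each can be achieved with monotone profits while serving all servable requests.

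Both notions make an asymmetric comparison. A driver counts her whole bundle, but only the part of a colleague's bundle that she could serve. Example 1 shows what this permits.

**Example 1 (Exclusive requests).** There are a van and a car. Ten bulky parcels fit only into the van, and ten small parcels fit into both. Each parcel pays 1. Giving the bulky parcels to the van and the small ones to the car is FEF1 and FEQ1. Yet the van driver gets none of the work for which the two compete. If her exclusive work counts at half its value, she is five parcels behind. Splitting the small parcels evenly is fair at every rate. ∎

Can the guarantees of [1] survive a discount on exclusive requests? We show that no fixed discount is compatible with removing a constant number of requests. For envy with additive profits, we determine the trade-off up to a constant factor, except at very small rates.

## 2 Profits, feasibilities, and rates

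There are $n\ge2$ drivers and a set $R=\{r_1,\dots,r_m\}$ of requests. Driver $i$ has a monotone profit function $p_i:2^R\to\mathbb R_{\ge0}$ with $p_i(\emptyset)=0$. It is *additive* if $p_i(S)=\sum_{r_j\in S}p_{ij}$, *unit* if $p_i(S)=|S|$, and *submodular* if marginal profits do not increase as the bundle grows.

The indicator $f_{ij}\in\{0,1\}$ says whether the vehicle of driver $i$ is feasible for $r_j$. Let $A_i=\{r_j:f_{ij}=1\}$. An assignment $(R_1,\dots,R_n)$ of disjoint bundles is *feasible* if $R_i\subseteq A_i$ for all $i$. It is *complete* if $\bigcup_iR_i=\bigcup_iA_i$. As in [1], let $F_{ik}=R_k\cap A_i$.

**Definition 1.** Let $\lambda\in[0,1]$ and let $c\ge0$ be an integer. A feasible assignment is *$(\lambda,c)$-FEF* if, for all $i\ne k$, some $G\subseteq F_{ik}$ with $|G|\le c$ satisfies
$$(1-\lambda)\,p_i(F_{ki})+\lambda\,p_i(R_i)\ \ge\ p_i(F_{ik}\setminus G).$$
It is *$(\lambda,c)$-FEQ* if the same holds with $p_k(F_{ik}\setminus G)$ on the right.

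With additive profits, the left side equals $p_i(R_i\cap A_k)+\lambda p_i(R_i\setminus A_k)$. Thus $\lambda$ is the *rate* at which exclusive requests count. The case $\lambda=c=1$ gives FEF1 and FEQ1. Both notions weaken as $\lambda$ or $c$ grows, and they coincide when profits are identical.

Let $c^*(n,\lambda)$ be the least $c$ such that each setting with $n$ drivers and additive profits has a feasible complete $(\lambda,c)$-FEF assignment. A single request shared by two drivers shows that $c^*(n,\lambda)\ge1$.

## 3 Contributions

In Section 5, we study additive profits. We prove a lower bound that uses only unit profits (Theorem 1) and a matching upper bound for envy (Theorem 2). For fixed $\varepsilon\in(0,\frac12)$, they give
$$c^*(n,\lambda)=\Theta\Big(1+\frac{1-\lambda}{\lambda}\log n\Big)\qquad\text{uniformly for } n^{-1/2+\varepsilon}\le\lambda\le1 .$$
Every fixed rate in $(0,1)$ therefore costs $\Theta(\log n)$ removals. As the fleet grows, a bounded number of removals suffices if and only if $1-\lambda=O(1/\log n)$.

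In Section 6, we study monotone profits, for which an arbitrarily small discount is already costly. Envy can require $n^{1/2-o(1)}$ removals (Theorem 3). Equitability can require $m/18$ removals with four drivers (Theorem 4), although one removal suffices with three (Theorem 5). The table summarises the worst-case numbers of removals.

| Profits and notion | $\lambda=1$ [1] | Fixed $\lambda\in(0,1)$ |
|---|---|---|
| additive, FEF | 1 | $\Theta(\log n)$ |
| identical additive, FEQ | 1 | $\Theta(\log n)$ |
| submodular, FEF | 1 | at least $n^{1/2-o(1)}$ |
| submodular, FEQ, $n\ge4$ | 1 | $\Theta(m)$ |
| monotone, FEQ, $n\le3$ | 1 | 1 |

## 4 Some related work

Feasible complete FEF1 assignments are now also known as EF1 orientations. Deligkas et al. [8] proved their existence for monotone valuations and identified polynomial-time cases. Sun, Wang, and Li [16] studied proportional and equitable orientations. Dror, Feldman, and Segal-Halevi [9] studied feasible envy under heterogeneous matroid constraints. These works count an agent's own bundle in full.

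The closest notions to ours correspond to $\lambda=0$. Hsu [13] compares two vertices of a multigraph only on their common edges. Biburger, Megow, and Shahkarami [4] compare two machines only on chores for which both are eligible, and show that this version of EF1 may not be achievable. We know of no earlier bounds for rates strictly between 0 and 1.

Discrepancy theory gives bounds of order $\sqrt n$ for groups of agents [14,15] and for valuations that depend on the pair being compared [7]. At fixed positive rates, our upper bound is exponentially smaller.

We use several known ideas. Random instances were used for fair division lower bounds by Caragiannis, Larsen, and Shyam [5], and a binomial estimate similar to ours appears in a privacy lower bound [10]. Our fractional assignment is a variant of the exponentiated proportional rule of Cohen and Panigrahi [6]. Our rounding lemma follows Bansal's principle [2] that iterated rounding [3] with spare dimensions retains concentration. We prove it with a pessimistic estimator, as in [12]. Treating large and small items separately is as in [15].

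## 5 Feasible complete assignments with additive profits

### 5.1 The lower bound

**Theorem 1.** *Let $\varepsilon\in(0,\frac12)$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $n^{-1/2+\varepsilon}\le\lambda<1$. In some setting with $n$ drivers and unit profits, no feasible complete assignment is $(\lambda,c)$-FEF or $(\lambda,c)$-FEQ for*
$$c\le\frac{\varepsilon}{512}\cdot\frac{1-\lambda}{\lambda}\ln n .$$

*Proof.* Take the largest such integer $c$. Let $s=\lfloor \varepsilon\ln n/(64\lambda^2)\rfloor$ and $m=sn$. For large $n$,
$$6\le s\le n^{1-2\varepsilon}\ln n\qquad\text{and}\qquad c<\lambda(1-\lambda)s/4 .$$
Choose the feasibilities $f_{ij}$ by independent fair coins.

We need the following estimate for $N\ge3$ and $0<\rho<1$:
$$\Pr\big[\mathrm{Bin}(N,\tfrac12)\ge(1+\rho)N/2\big]\ge\exp(-\rho^2N)/16. \tag{1}$$
Greenberg and Mohri [11] proved that $\Pr[\mathrm{Bin}(N,\pi)\ge N\pi]>\frac14$ whenever $\pi>1/N$. So the event in (1) has probability above $\frac14$ for coins of bias $(1+\rho)/2$. Under fair coins, the likelihood ratio has second moment $(1+\rho^2)^N$. The Cauchy–Schwarz inequality gives (1).

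Fix a partition $(R_1,\dots,R_n)$ of $R$ before tossing the coins. Let $s_i=|R_i|$ and $Y_{ik}=|R_k\cap A_i|$. The variables $Y_{ik}\sim\mathrm{Bin}(s_k,\frac12)$ are independent. Call a pair $(i,k)$ *bad* if
$$Y_{ik}>(1-\lambda)Y_{ki}+\lambda s_i+c. \tag{2}$$
A bad pair violates both fairness notions.

Let $I$ consist of the $\lfloor n/2\rfloor$ drivers with the smallest bundles. Let $K$ consist of the drivers $k\notin I$ with $s_k\ge s/2$. The drivers outside $I$ hold at least $(n-|I|)s$ requests, so those in $K$ hold at least $(n-|I|)s/2\ge m/4$. For $i\in I$ and $k\in K$, we have $s_i\le 2s$ and $s_i\le s_k$. We claim that
$$\Pr[(i,k)\text{ is not bad}]\le\exp\Big(-\frac{n^{-\varepsilon}s_k}{512\,s}\Big). \tag{3}$$

*Case 1: $s_k\le16s$.* Let $\rho=\lambda(2-\lambda)\le2\lambda$. With probability at least $\frac12$, we have $Y_{ki}\le s_i/2$. The right side of (2) is then less than
$$(1+\lambda)s_k/2+\lambda(1-\lambda)s_k/2=(1+\rho)s_k/2 .$$
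By (1), the pair is bad with probability at least $\exp(-64\lambda^2s)/32\ge n^{-\varepsilon}/32$. This gives (3).

*Case 2: $s_k>16s$.* The right side of (2) is at most $s_i+c\le3s<s_k/4$. Hoeffding's inequality gives $\Pr[Y_{ik}\le s_k/4]\le\exp(-s_k/8)$, and (3) follows.

Since $I$ and $K$ are disjoint, different pairs in $I\times K$ use disjoint sets of coins. Also, $|I|\ge n/3$. For large $n$, the partition therefore has no bad pair with probability at most
$$\exp\Big(-\frac{n^{1-\varepsilon}m}{6144\,s}\Big)\le\exp\Big(-\frac{n^{\varepsilon}m}{6144\ln n}\Big)\le n^{-2m}.$$

There are $n^m$ partitions. Some request is infeasible for all vehicles with probability at most $m2^{-n}$. As $n^{-m}+m2^{-n}<1$, there is an outcome in which every request is servable and every partition has a bad pair. ∎

### 5.2 The upper bound

We build a fractional assignment and round it. The fractional assignment has two useful properties. Drivers with different profits prefer their own shares by a margin that absorbs rounding errors. Drivers with similar profits have little margin, but for them it is enough to preserve each driver's own profit.

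**Lemma 1.** *Let $(p_{ij})$ be a nonnegative matrix with no zero row or column, and let $\gamma>0$. There are weights $w_i>0$ such that*
$$u_{ij}=w_ip_{ij}\qquad\text{and}\qquad x_{ij}=\frac{u_{ij}^\gamma}{\sum_l u_{lj}^\gamma}$$
*satisfy $\sum_jx_{ij}u_{ij}=1$ for every $i$.*

*Proof.* The function $U_i(w)=\sum_jx_{ij}u_{ij}$ is positive, continuous, and homogeneous of degree one. It is nonincreasing in $w_l$ for $l\ne i$, and it is at most $w_i\sum_jp_{ij}$. Hence $\{w>0:U_i(w)\ge1\text{ for all }i\}$ is nonempty and closed in Euclidean space. Take a point of this set that minimises $\sum_iw_i$. If $U_i(w)>1$, we could decrease $w_i$ slightly and stay in the set. ∎

In the next lemma, a *group* is a set $\Gamma$ of matrix positions with weights $\omega^\Gamma_e\in[0,1]$ for $e\in\Gamma$.

**Lemma 2.** *Let $x$ be a nonnegative matrix with column sums 1. Suppose that we are given groups, with each position in at most two of them, and real matrices $d^1,\dots,d^q$. Let $\Lambda\ge5\ln(q+1)$. There is a 0/1 matrix $X$ with column sums 1, vanishing wherever $x$ does, such that*
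$$\Big|\sum_{e\in\Gamma}\omega^\Gamma_e(X_e-x_e)\Big|\le7\quad\text{for each group }\Gamma, \tag{4}$$
$$\sum_ed^t_eX_e\le\sum_ex_e\big(\exp(d^t_e)-1\big)+\Lambda\quad\text{for each }t. \tag{5}$$

*Proof.* Let $d^0$ be the all-ones matrix. Define
$$g_t(y)=\sum_e\ln\big(1+(\exp(d^t_e)-1)y_e\big),\qquad\Phi_t(y)=\exp\Big(\frac{g_t(y)-g_t(x)}5\Big),$$
and let $\Phi=\sum_{t=0}^q\Phi_t$. We start at $y=x$, where $\Phi=q+1$.

While $y$ is not integral, let $F$ be its set of fractional positions. Call a group *active* if it has at least eight positions in $F$. Consider the matrices with entries in $[0,1]$ that agree with $y$ outside $F$, in all column sums, and in the weighted sums of all active groups. Replace $y$ by a minimiser of $\Phi$ over this polytope.

We claim that some position in $F$ becomes integral. Suppose not. At most $|F|/2$ columns meet $F$, and at most $|F|/4$ groups are active. So the directions in $\mathbb R^F$ that preserve all these sums form a subspace $W$ of dimension at least $|F|/4$.

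Let $h_t$ be the gradient of $g_t$ at $y$, restricted to $F$. Put $M=\sum_t\Phi_t(y)h_th_t^{\top}$, and let $N$ be the diagonal part of $M$. The term $t=0$ makes $N$ positive definite. The Hessian of $g_t$ is diagonal with entries $-h_{t,e}^2$, so the Hessian of $\Phi$ is $M/25-N/5$.

Take a basis of $W$ that is orthonormal for the inner product defined by $N$. As $M$ is positive semidefinite, the values $\xi^\top M\xi$ over this basis sum to at most $\operatorname{tr}(N^{-1}M)=|F|$. Some basis vector thus has $\xi^\top M\xi\le4$. The second derivative of $\Phi$ along it is at most $\frac4{25}-\frac15<0$. This contradicts minimality and proves the claim.

The process therefore ends at an integral $X$ with $\Phi(X)\le q+1$. This gives (5), because $g_t(X)=\sum_ed^t_eX_e$ and $g_t(x)\le\sum_ex_e(\exp(d^t_e)-1)$. The weighted sum of a group stays fixed until at most seven of its positions are fractional. This gives (4). ∎

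We often use the following consequence. Let $0\le\alpha_e\le T$ and $0<\eta\le1$. If the list contains the two matrices $\pm\eta\alpha/T$, then (5) and the inequality $\exp(t)-1\le t+t^2$ for $|t|\le1$ give
$$\Big|\sum_e\alpha_e(X_e-x_e)\Big|\le\eta\sum_e\alpha_ex_e+\frac{T\Lambda}{\eta}. \tag{6}$$

**Theorem 2.** *There is an absolute constant $C$ such that, for each $\lambda\in(0,1]$, each setting with $n$ drivers and additive profits has a feasible complete $(\lambda,c)$-FEF assignment with*
$$c\le C\Big(1+\frac{1-\lambda}\lambda\ln n\Big).$$

*Proof.* The case $\lambda=1$ is the existence of feasible complete FEF1 assignments [1, Theorem 5]. For $\lambda<1$, put
$$\gamma=\frac{\lambda}{2(1-\lambda)},\qquad\beta=\frac\gamma{1+\gamma}=\frac{\lambda}{2-\lambda},$$
$$\Lambda=5\ln(12n^2),\qquad L=\big\lceil40000\,(1+\Lambda/\gamma)\big\rceil .$$
Note that $\lambda-\beta\ge\lambda(1-\lambda)/2$, and that $\gamma\ge1$ if and only if $\lambda\ge\frac23$. We show that $c=6L$ suffices. We may set $p_{ij}=0$ when $f_{ij}=0$, since such profits play no role in Definition 1.

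**Step 1 (Picking).** For $L$ rounds, the drivers in turn take a most profitable remaining feasible request, if there is one. Let $P_i$ be the picks of driver $i$. Give each remaining request that has profit zero for everybody to any feasible vehicle, if one exists. From the profit matrix of the remaining requests, delete the zero columns and zero rows.

**Step 2 (Rounding).** Apply Lemma 1 to this matrix, and round the resulting $x$ to $X$ by Lemma 2. Give $r_j$ to driver $l$ when $X_{lj}=1$. The whole assignment is feasible and complete.

We use two kinds of groups in each row $l$. First, for each integer $t$, the positions with $2^{t-1}<u_{lj}\le2^t$ form a group with weights $u_{lj}/2^t$. By (4), for every integer power of two $T$,
$$\Big|\sum_{j:\,u_{lj}\le T}u_{lj}(X_{lj}-x_{lj})\Big|\le14T. \tag{7}$$

Second, sort the row by nonincreasing $u_{lj}$ and cut it into consecutive blocks of $x$-mass in $[1,2)$. The last block may be lighter. Each block is a group with weights 1, so driver $l$ gets at most nine of its requests. A prefix of the row meets at most one more block than its mass. Hence, for every $T$,
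$$\sum_{j:\,u_{lj}>T}X_{lj}\le9\sum_{j:\,u_{lj}>T}x_{lj}+9. \tag{8}$$

For each ordered pair of drivers, we will use (6) at most five times and (5) at most once more. All the matrices involved are determined by $x$ and $u$. We can therefore list them before rounding, and $q+1\le12n^2$.

**Step 3 (The margin of a pair).** Fix $i\ne k$. If the row of $i$ or $k$ was deleted, then $R_k\setminus P_k$ is worthless to $i$, and $G=P_k\cap A_i$ works. Otherwise, write
$$a_j=u_{ij},\quad x_j=x_{ij},\quad X_j=X_{ij},\qquad b_j=u_{kj},\quad z_j=x_{kj},\quad Z_j=X_{kj}.$$
Let $\sigma=\max_ja_j$. Driver $i$ picked in every round of Step 1, so $w_ip_i(P_i)\ge L\sigma$.

Let $S=\{j:b_j>0\}$, $E=\{j:b_j=0\}$, and $\mu=\sum_Ex_ja_j$. Define
$$\Delta_j=(1-\beta)x_ja_j+\beta z_jb_j-z_ja_j .$$
By Lemma 1, $\sum_j\Delta_j=\sum_jx_ja_j-\sum_jz_ja_j$. On $E$, we have $\Delta_j=(1-\beta)x_ja_j$. On $S$, we have $x_j=z_j(a_j/b_j)^\gamma$, and so
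$$\Delta_j=z_j\int_{b_j}^{a_j}\big((t/b_j)^\gamma-1\big)\,dt\ \ge0. \tag{9}$$

We now choose a set $H\subseteq S$ and a power of two $\tau$.

- If $\gamma\ge1$, let $H=\emptyset$ and take $\sigma\le\tau<2\sigma$.
- If $\gamma<1$, sort $\{j\in S:a_j>0\}$ by nonincreasing $a_j$. Let $H$ be the shortest prefix of $z$-mass at least $L$, and take $\min_Ha_j\le\tau<2\min_Ha_j$. If there is no such prefix, let $H$ be the whole sorted set.

Let $G=A_i\cap(P_k\cup\{r_j:j\in H,\ Z_j=1\})$. When $\gamma<1$, (6) with $T=\eta=1$ gives $\sum_HZ_j\le2(L+1)+\Lambda\le5L$. Thus $|G|\le6L$ in all cases. If the prefix did not exist, then $F_{ik}\setminus G$ is worthless to $i$, and we are done.

Otherwise, let $J=S\setminus H$ and $B=\sum_Hz_ja_j$. We have $a_j\le\tau$ on $J$ and $a_j>\tau/2$ on $H$. In particular, $B\ge L\tau/2$ when $\gamma<1$.

Put $\hat a_j=a_j$ on $S$ and $\hat a_j=\lambda a_j$ on $E$. The requests in $S$ are feasible for $k$. It therefore suffices to prove that
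$$\Psi:=\lambda L\sigma+\sum_j\hat a_jX_j-\sum_Ja_jZ_j\ \ge0 .$$
Before rounding, the margin is
$$\sum_j\hat a_jx_j-\sum_Ja_jz_j=\sum_S\Delta_j+B+(\lambda-\beta)\mu\ \ge\ \sum_S\Delta_j+B+\frac{\lambda(1-\lambda)}2\mu. \tag{10}$$

**Step 4 (The error in the bundle of $k$).** Split $J$ into $J_1=\{j\in J:b_j\le32\tau\}$ and $J_2=J\setminus J_1$.

Let $\theta=\gamma/(32\tau)$. The function $\gamma\ln t-\theta t$ is nondecreasing on $(0,32\tau]$. For $j\in J_1$, it follows that $\exp(\theta(t-b_j))$ is at most $(t/b_j)^\gamma$ when $b_j\le t\le32\tau$, and at least $(t/b_j)^\gamma$ when $0\le t\le b_j$. Integrating from $b_j$ to $a_j$ and using (9), we get
$$\frac{z_j}{\theta}\big(\exp(\theta(a_j-b_j))-1\big)\le z_j(a_j-b_j)+\Delta_j .$$
Apply (5) to the matrix with entries $\theta(a_j-b_j)$ at the positions $(k,j)$, $j\in J_1$, and zeros elsewhere. This gives
$$\sum_{J_1}(a_j-b_j)(Z_j-z_j)\le\sum_{J_1}\Delta_j+32\tau\Lambda/\gamma. \tag{11}$$

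Next, (7) bounds the sum of $b_j(Z_j-z_j)$ over all $j$ with $b_j\le32\tau$ by $448\tau$. We must subtract the terms with $j\in H$. These occur only when $\gamma<1$, and they satisfy $b_j\le64a_j$. Applying (6) to them with $T=32\tau$ and $\eta=1/256$ gives
$$\sum_{J_1}b_j(Z_j-z_j)\le448\tau+B/4+8192\,\tau\Lambda/\gamma. \tag{12}$$

For $J_2$, we claim that
$$\sum_{J_2}a_j(Z_j-z_j)\le\sum_{J_2}\Delta_j+9\tau+\tau\Lambda/\gamma. \tag{13}$$

*Case 1: $\gamma\ge1$.* Here $J_2=\{j:b_j>32\tau\}$, so (8) gives $\sum_{J_2}a_jZ_j\le9\tau\sum_{J_2}z_j+9\tau$. Since $\beta\ge\frac12$, we also have $z_ja_j+\Delta_j\ge\beta z_jb_j\ge16\tau z_j$ on $J_2$. Thus (13) holds.

*Case 2: $\gamma<1$.* Concavity gives $1-(t/b_j)^\gamma\ge\gamma(1-t/b_j)$. On $J_2$ we have $b_j\ge32a_j$, so (9) yields
$$\Delta_j\ge\gamma z_j\frac{(b_j-a_j)^2}{2b_j}\ge\gamma z_ja_j .$$
Now (13) follows from (6) with $T=\tau$ and $\eta=\gamma$.

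Adding (11), (12), and (13), we obtain
$$\sum_Ja_j(Z_j-z_j)\le\sum_J\Delta_j+B/4+457\tau+8225\,\tau\Lambda/\gamma. \tag{14}$$

**Step 5 (The error in the bundle of $i$).** First consider the requests with $a_j\le\tau$. Apply (7) to all of them, and apply (6) with $T=\tau$ and $\eta=\lambda/4$ to those in $E$. Since $\hat a_j=a_j-(1-\lambda)a_j$ on $E$,
$$\sum_{j:\,a_j\le\tau}\hat a_j(X_j-x_j)\ge-14\tau-\frac{\lambda(1-\lambda)}4\mu-2\tau\Lambda/\gamma. \tag{15}$$

Requests with $a_j>\tau$ exist only when $\gamma<1$, in which case $\beta<\frac12$ and $1-\lambda>\frac13$. They lie in $H\cup E$. On $H$, the definition of $\Delta_j$ gives $x_ja_j\le2(\Delta_j+z_ja_j)$. Hence (6) with $T=\sigma$ and $\eta=1/12$ gives
$$\sum_{j:\,a_j>\tau}\hat a_j(X_j-x_j)\ge-\frac16\Big(\sum_H\Delta_j+B\Big)-\frac{\lambda(1-\lambda)}4\mu-12\sigma\Lambda. \tag{16}$$

**Step 6 (Conclusion).** The multiples of $\tau$ in (14) and (15) add up to $471\tau+8227\tau\Lambda/\gamma\le L\tau/4$.

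If $\gamma\ge1$, then (10), (14), and (15) give $\Psi\ge\lambda L\sigma-L\tau/4$. This is nonnegative because $\lambda\ge\frac23$ and $\sigma>\tau/2$.

If $\gamma<1$, we also use (16) and get
$$\Psi\ge(\lambda L-12\Lambda)\sigma+B/2-L\tau/4 .$$
This is nonnegative because $B\ge L\tau/2$ and $\lambda L\ge80000(1-\lambda)\Lambda\ge12\Lambda$. ∎

With identical additive profits, the same assignment is $(\lambda,c)$-FEQ.

## 6 Feasible complete assignments with monotone profits

By Theorem 2, additive profits tolerate a discount of order $1/\log n$ at the price of a constant number of removals. Monotone profits do not, because a concave rescaling makes any discount act as a full one.

**Lemma 3.** *Let $\lambda\in[0,1)$, $\delta=(1-\lambda)/2$, and $\varphi(t)=1-\delta^t$. Let $q_1,\dots,q_n$ be integer-valued monotone profits. An assignment that is $(\lambda,c)$-FEF for the profits $\varphi\circ q_i$ is $(0,c)$-FEF for the profits $q_i$. The same holds for FEQ.*

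*Proof.* Suppose that $(1-\lambda)\varphi(t_1)+\lambda\varphi(t_2)\ge\varphi(t_3)$ for integers $t_1,t_2,t_3$. Then $\delta^{t_3}\ge(1-\lambda)\delta^{t_1}>\delta^{t_1+1}$. Hence $t_1\ge t_3$. ∎

The function $\varphi$ is increasing and concave. So $\varphi(|S|)$ and $\varphi(\min\{|S|,\ell\})$ are monotone and submodular.

### 6.1 FEF

**Theorem 3.** *Let $\varepsilon\in(0,\frac12)$, let $n$ be sufficiently large in terms of $\varepsilon$, and let $\lambda\in[0,1)$. In some setting with $n$ drivers and identical submodular profits, no feasible complete assignment is $(\lambda,c)$-FEF for $c\le n^{1/2-\varepsilon}$.*

*Proof.* Take the feasibilities from Theorem 1 at rate $\lambda'=n^{-1/2+\varepsilon}$, and give each driver the profit $\varphi(|S|)$. By Lemma 3, a $(\lambda,c)$-FEF assignment is $(0,c)$-FEF for unit profits, and hence also $(\lambda',c)$-FEF for them. Theorem 1 gives $c>\frac{\varepsilon}{512}(1-\lambda')n^{1/2-\varepsilon}\ln n$. This exceeds $n^{1/2-\varepsilon}$ for large $n$. ∎

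### 6.2 FEQ

For equitability, no function of $n$ and $\lambda$ bounds the number of removals.

**Theorem 4.** *Let $\lambda\in[0,1)$ and let $\ell$ be a positive integer. In some setting with four drivers, $m=6\ell$ requests, and submodular profits, each feasible complete $(\lambda,c)$-FEQ assignment has $c\ge m/18$.*

*Proof.* There are two classes $P$ and $Q$, each with $3\ell$ requests. Class $P$ is feasible exactly for drivers $1,2,3$, and class $Q$ exactly for drivers $1,2,4$. Let $q_2(S)=\min\{|S|,\ell\}$ and $q_i(S)=|S|$ for $i\ne2$. Give driver $i$ the profit $\varphi\circ q_i$. By Lemma 3, it suffices to consider an assignment that is $(0,c)$-FEQ for the $q_i$.

Let $t_i=|R_i\cap P|$. The pairs $(1,3)$ and $(3,2)$ give
$$t_1\ge t_3-c\qquad\text{and}\qquad t_3\ge\min\{t_2-c,\ \ell\}.$$
If $t_3\ge\ell$, then $t_1\ge\ell-c$. Otherwise, $t_2\le t_3+c\le t_1+2c$. Then $3\ell=t_1+t_2+t_3\le3t_1+3c$, and again $t_1\ge\ell-c$.

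The same argument with driver 4 gives $|R_1\cap Q|\ge\ell-c$. Finally, the pair $(2,1)$ gives
$$\ell\ge q_2(R_2)\ge|R_1|-c\ge2\ell-3c .$$
Hence $c\ge\ell/3=m/18$. ∎

Adding drivers with no feasible requests extends this bound to every $n\ge4$. It is tight up to a constant factor, since $c=m$ always suffices. Four drivers are also necessary.

**Theorem 5.** *In each setting with at most three drivers and monotone profits, there is a feasible complete $(0,1)$-FEQ assignment.*

*Proof.* Call bundles $B_i$ *balanced* if, for all $i\ne k$ with $B_k\neq\emptyset$, some $r\in B_k$ satisfies $p_i(B_i)\ge p_k(B_k\setminus\{r\})$. As in [1], adding a request to a driver of least profit keeps bundles balanced.

Assign the requests that are feasible for everybody in this way, obtaining bundles $C_i$. Then treat each pair $\{i,k\}$ separately. Start from $(C_i,C_k)$ and add, by the same rule, the remaining requests that are feasible for exactly these two drivers. Each driver receives the union of her resulting bundles, together with the requests that only she can serve.

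With at most three drivers, $F_{ki}$ and $F_{ik}$ are exactly the two bundles built for the pair $\{i,k\}$. These are balanced. ∎

## 7 Future directions

Theorem 2 is an existence result, and we have not bounded the running time of its construction. We also do not know whether its bound holds for FEQ when additive profits differ between drivers. For envy with monotone profits, we have no upper bound to match Theorem 3. Finally, Theorem 1 uses unstructured feasibilities. Feasibilities that come from a few package dimensions might allow a fixed discount with a constant number of removals.
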